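# OPTIMIZATION OF DYNAMICAL SYSTEMS WITH LIPSCHITZ DERIVATIVES: SHARP DIMENSION-FREE EVALUATION BOUNDS

Claude

*Autonomous unpublished manuscript*

We study the minimization of an integral of squares, possibly with a quadratic regularization term, along the solution of a parametrized system of ordinary differential equations. The data and their first derivatives are globally bounded, Lipschitz in the parameters and the state, and Hölder with exponent $\alpha\in[0,1]$ in time. The convergence theory of Lukšan and Vlček supposes exact integration. We remove this supposition and count all evaluations of the right-hand side. First, a randomized procedure for correcting a stored solution is derived. It leads to a Gauss–Newton-like method whose gradients tend to zero almost surely, and which attains expected gradient norm $O(\varepsilon)$ in $O(\varepsilon^{-2-1/(1+2\alpha)})$ evaluations. Furthermore, the method almost surely converges R-superlinearly, for any residual, whenever it accumulates at a local minimizer satisfying the Polyak–Łojasiewicz inequality. Finally, we prove that the global bound is optimal on this class if the number of parameters is unrestricted and the regularization term is admitted. The optimal exponent for deterministic methods is $2+1/\alpha$. For $\alpha=1$ the two exponents are $7/3$ and $3$.

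## 1. INTRODUCTION

Let the objective function be

$$F(x)=\frac12\int_0^1 (y(x,t)-z(t))^TW(t)(y(x,t)-z(t))\,dt+\frac12(y(x,1)-z(1))^TW_1(y(x,1)-z(1))+\frac\mu2\|x\|^2, \tag{1a}$$

where

$$\frac{dy(x,t)}{dt}=f_S(x,y(x,t),t),\qquad y(x,0)=f_I(x). \tag{1b}$$

The parameters are $x\in\mathbb R^n$, the state is $y\in\mathbb R^{n_S}$, and the weights $W(t)$, $W_1$ are symmetric positive semidefinite. The number $\mu\ge0$ is known and may be zero. Its term is an ordinary terminal term for $n$ additional constant states, but we keep it separate. The gradient of $F$ is denoted by $g$.

Lukšan and Vlček [8] treated this problem by a Gauss–Newton-like trust region method. Their Theorem 3.1 gives $\liminf\|g(x_i)\|=0$ for data with Lipschitz first derivatives. Their Theorem 3.2 gives Q-superlinear convergence if second derivatives exist, the iterates converge, the limit satisfies the second order sufficient condition, and the residual is zero. Both theorems suppose that the differential equations are solved exactly.

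Here one *evaluation* means computing $f_S$ and its first derivatives with respect to $(x,y)$ at one point $(x,y,t)$. Our assumptions, stated in Section 2, are global versions of those in [8], with Hölder exponent $\alpha$ in time. The value $\alpha=0$ demands only measurability in time, and $\alpha=1$ corresponds to the twice differentiable data of [8, Section 1]. Put

$$r=2+\frac1{1+2\alpha}.$$

For a modified, randomized method we prove the following.

- Almost surely $\lim\|g(x_i)\|=0$, and expected gradient norm $O(\varepsilon)$ is reached in $O(\varepsilon^{-r})$ evaluations. The constants are independent of $n$ (Theorem 3.1).
- Almost surely, if some accumulation point is a local minimizer satisfying the Polyak–Łojasiewicz inequality, then the whole sequence converges to it with R-order at least $7/6$. The residual may be nonzero and the minimizer need not be isolated (Theorem 3.2).
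- No method has a dimension-free exponent smaller than $r$, and no deterministic method has one smaller than $2+1/\alpha$. The hard problems have $\mu>0$ and large $n$ (Theorem 4.1).

Later theory of Gauss–Newton methods gives the sharp number $\varepsilon^{-2}$ of linearizations, see [12], and admits function values of dynamic accuracy [3]. A new integration at each of $\varepsilon^{-2}$ steps leads to the exponent $3$ for $\alpha=1$, or to $8/3$ with a randomized integrator. The cost of discretization is counted in [11] for linearly contracting iterations. It is counted in [6] for nonconvex problems, provided that the differences between successive discretizations have geometrically decaying gradient Lipschitz constants, which we do not assume. For superlinear convergence of methods using exact Hessians under the Polyak–Łojasiewicz inequality, see [10].

The closest upper bounds come from recursive variance reduction [5], [9]. From there we take the idea of estimating gradient differences along short steps. For expectations it gives $O(\varepsilon^{-3})$, and for sums of $N$ terms it gives $O(N+\sqrt N\varepsilon^{-2})$. Compositions of a fixed number of such maps are treated in [13]. These results do not cover (1), where the integrand depends on the unknown trajectory and a coarse integration gives biased gradient differences. The new device is a correction of the whole trajectory whose *defect*, at the mesh points, changes by an exact martingale.

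Section 2 describes this correction. Section 3 contains the method and its convergence properties, Section 4 the lower bounds, and Section 5 a comparison of costs and the limitations of the results.

## 2. COMPUTATION OF DERIVATIVES

Vectors carry the Euclidean norm and matrices the Frobenius norm. A prime on $f_I$ or $f_S$ denotes the derivative with respect to $x$ or $(x,y)$, respectively. We assume the following on $\mathbb R^n\times\mathbb R^{n_S}\times[0,1]$.

**(B1)** The data $f_I,f_I',f_S,f_S',W,W_1,z$ are Borel measurable and bounded by $K$, and $0\le\mu\le K$.

**(B2)** The derivatives $f_I'$ and $f_S'$ are $K$-Lipschitz in $x$ and $(x,y)$, respectively.

**(B3)** If $\alpha>0$, then $f_S,f_S',W,z$ are $\alpha$-Hölder in $t$ with constant $K$.

The letter $C$ denotes various constants depending only on $K$. The method does not need to know $K$.

We collect the forward equations of [8] into one system for $Z=(y,u,g_A,B_A)$:

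$$\frac{dZ}{dt}=H(x,Z,t),\qquad Z(0)=Z_I(x)=(f_I(x),f_I'(x),0,0), \tag{2a}$$

where

$$H=\Big(f_S,\ \frac{\partial f_S}{\partial y}u+\frac{\partial f_S}{\partial x},\ u^TW(y-z),\ u^TWu\Big). \tag{2b}$$

Its solution is $Z(x,t)$. The gradient and the Gauss–Newton matrix are

$$g=g_A+u^TW_1(y-z)+\mu x,\qquad B=B_A+u^TW_1u+\mu I, \tag{3}$$

with the right-hand sides taken at $t=1$. When an approximate solution is substituted into (3), we write $\tilde g$ and $\tilde B$.

For bounded $y$ and $u$, the function $H$ is bounded, Lipschitz in $(x,Z)$, and $\alpha$-Hölder in $t$. Gronwall's lemma shows that $Z(x,t)$ is bounded and Lipschitz in $x$. Hence $g$ is $C$-Lipschitz, and $0\le F(x)\le C+\mu\|x\|^2/2$.

**(a) Complete integration.** This is the randomized Runge–Kutta scheme analyzed in [7]. Let $h=1/N$, $t_j=jh$ and $Z_0=Z_I(x)$. For $j=0,\dots,N-1$, draw $\tau_j$ uniformly from $[t_j,t_{j+1})$ and set

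$$Z(t)=Z_j+(t-t_j)H(x,Z_j,t_j)\quad(t_j\le t<t_{j+1}),\qquad Z_{j+1}=Z_j+hH(x,Z(\tau_j),\tau_j). \tag{4}$$

Put $Z(1)=Z_N$. This takes $2N$ evaluations.

**(b) Correction of a stored solution.** Suppose that $Z(\cdot)$ approximates the solution at $x$, and that the parameter changes to $x+d$. Let $s_j=j/q$ and $V_0=Z_I(x+d)-Z_I(x)$. For $j=0,\dots,q-1$, draw $\sigma_j$ uniformly from $[s_j,s_{j+1})$ and set

$$V_{j+1}=V_j+\frac1q\big[H(x+d,Z(\sigma_j)+V_j,\sigma_j)-H(x,Z(\sigma_j),\sigma_j)\big]. \tag{5a}$$

The corrected solution is

$$Z^+(t)=Z(t)+V_j\quad(s_j\le t<s_{j+1}),\qquad Z^+(1)=Z(1)+V_q. \tag{5b}$$

This takes $2q$ evaluations. All random numbers are drawn independently.

For $0<\Delta\le1$ put

$$q=q(\Delta)=\lceil\Delta^{-1/(1+2\alpha)}\rceil,$$

so that $q\Delta\le2$.

**Lemma 2.1.** Let (B1)–(B3) hold. Compute $Z^0$ at $x^0$ by (a) with $N=q^2$. Then compute $Z^1,\dots,Z^{k-1}$, where $k\le q$, by (b) along points $x^{l+1}=x^l+d^l$ with $\|d^l\|\le\Delta$. Each $d^l$ may depend on all random numbers drawn before it is chosen. Then $|d^T\tilde B^ld|\le C\|d\|^2$ for all $d$ and $l$, and

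$$e=\max_{l<k}\|\tilde g^l-g(x^l)\|\quad\text{satisfies}\quad \mathbb E\,e^2\le C\Delta^2 .$$

*Proof.* First we bound the computed functions. The $y$-component of $H$ is bounded, and its $u$-component is at most $K(1+\|u\|)$. So $Z^0$ is bounded by the discrete Gronwall lemma.

Apply the same lemma to the first two components of (5a) in turn. It gives

$$\|V_j^y\|\le C\Delta,\qquad \|V_j^u\|\le C\Delta\big(1+\sup_t\|u(t)\|\big).$$

Since $q\Delta\le2$, both $y$ and $u$ remain bounded by $C$ during $q$ corrections. Thus $H$ is $C$-Lipschitz at all arguments that occur. It follows that $\|V_j\|\le C\Delta$ and $\|Z^l(t)\|\le C$, which proves the bound on $\tilde B^l$.

Second, we introduce the defect

$$D^l(t)=Z^l(t)-Z_I(x^l)-\int_0^tH(x^l,Z^l(s),s)\,ds .$$

Gronwall's lemma and (3) give

$$\|\tilde g^l-g(x^l)\|\le C\|D^l(1)\|+C\int_0^1\|D^l(t)\|\,dt .$$

It is therefore enough to prove, for each fixed $t$, that

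$$\mathbb E\max_{l<k}\|D^l(t)\|^2\le C\Delta^2. \tag{6}$$

Consider $D^0$. On each cell of (4), the function $G(s)=H(x^0,Z^0(s),s)$ varies by at most $Ch^\alpha$. For $t\in[t_j,t_{j+1})$, and for $t=1$ with $j=N$, we get

$$D^0(t)=\sum_{i<j}\Big(hG(\tau_i)-\int_{t_i}^{t_{i+1}}G(s)\,ds\Big)+O(h^{1+\alpha}).$$

The restriction of $G$ to the $i$-th cell is determined before $\tau_i$ is drawn. The summands are therefore martingale differences, of norm at most $Ch^{1+\alpha}$. Hence

$$\mathbb E\|D^0(t)\|^2\le Ch^{1+2\alpha}=Cq^{-2(1+2\alpha)}\le C\Delta^2 .$$

Now consider one correction, and put

$$R^l(s)=H(x^{l+1},Z^{l+1}(s),s)-H(x^l,Z^l(s),s).$$

Then $\|R^l(s)\|\le C\Delta$. For $t\in[s_j,s_{j+1})$, and for $t=1$ with $j=q$, formulas (5) give the identity

$$D^{l+1}(t)-D^l(t)=\sum_{i<j}M_{l,i}-\int_{s_j}^tR^l(s)\,ds,\qquad M_{l,i}=\frac1qR^l(\sigma_i)-\int_{s_i}^{s_{i+1}}R^l(s)\,ds . \tag{7}$$

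On the $i$-th cell, $R^l$ is determined by $x^l,d^l,Z^l$ and $V_i$, all of which are known before $\sigma_i$ is drawn. So the $M_{l,i}$, taken in the order of computation, are martingale differences of norm at most $C\Delta/q$.

Sum (7) over the corrections. At most $q^2$ terms $M_{l,i}$ occur. By orthogonality and Doob's inequality, the largest partial sum has mean square at most $Cq^2(\Delta/q)^2$. The integrals over $[s_j,t]$ add up to at most $q\cdot C\Delta/q$. This proves (6). □

## 3. CONVERGENCE PROPERTIES

A *sweep* with starting point $x^0$, radius $\Delta$ and length $k\le q(\Delta)$ is the process of Lemma 2.1 with the trust region steps

$$d^l\in\arg\min_{\|d\|\le\Delta}\Big(\frac12d^T\tilde B^ld+d^T\tilde g^l\Big),\qquad l=0,\dots,k-1,$$

chosen by any Borel rule. Its *end point* is $x^k$. Its *result* $(\hat x,\hat g)$ is a pair $(x^l,\tilde g^l)$, $l<k$, with the smallest $\|\tilde g^l\|$. A sweep takes at most $4q^2$ evaluations, which is twice the cost of its first integration.

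**Algorithm 3.1.**

*Data:* The exponent $\alpha$.

*Step 1:* Set $x_0=0$ (after a translation), $\varepsilon_0=2^{-6}$ and $i:=0$.

*Step 2:* Put $\Delta_i=\varepsilon_i^{7/6}$ and $\eta_i=\min(\varepsilon_i/2,(i+1)\Delta_i)$. Make one sweep from $x_i$ with radius $\Delta_i$ and length $\lceil\Delta_i^{-1/3}\rceil$. If $\|\hat g\|\le\eta_i$, set $x_{i+1}=\hat x$, $\varepsilon_{i+1}=\eta_i$ and go to Step 4.

*Step 3:* Put $\varepsilon_{i+1}=\Delta=\varepsilon_i/2$, $q=q(\Delta)$ and $J=\lceil1/(q\Delta^2)\rceil$. Make $J$ sweeps with radius $\Delta$ and length $q$. The first starts at $x_i$ if $\mu\|x_i\|^2\le1$, and at $x_0$ otherwise. Each later sweep starts at the end point of the preceding one. Select one sweep uniformly at random and let $x_{i+1}$ be its $\hat x$.

*Step 4:* Set $i:=i+1$ and go to Step 2.

Note that

$$\varepsilon_{i+1}\le\varepsilon_i/2,\qquad \Delta_{i+1}\le\Delta_i/2,\qquad \Delta_i\le\eta_i. \tag{8}$$

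**Lemma 3.1.** Let (B1)–(B3) hold. Every sweep satisfies

$$\|\hat g\|\le\frac{F(x^0)-F(x^k)}{k\Delta}+e+C\Delta,\qquad \|g(\hat x)\|\le\|\hat g\|+e. \tag{9}$$

Given the history up to the start of Step 3, the point produced by that step satisfies $\mathbb E\|g(x_{i+1})\|\le C\varepsilon_{i+1}$.

*Proof.* Compare $d^l$ with $-\Delta\tilde g^l/\|\tilde g^l\|$, or with zero if $\tilde g^l=0$. The bound on $\tilde B^l$ gives $(\tilde g^l)^Td^l\le-\Delta\|\tilde g^l\|+C\Delta^2$. Since $g$ is Lipschitz,

$$F(x^{l+1})-F(x^l)\le-\Delta\|\tilde g^l\|+\Delta\|\tilde g^l-g(x^l)\|+C\Delta^2. \tag{10}$$

Summation gives the first inequality in (9). The second follows from the definition of $e$.

In Step 3, average (9) over the $J$ sweeps. The function values telescope, the first is at most $C$, and the last is nonnegative. Each sweep has $\mathbb Ee\le C\Delta$ by Lemma 2.1. Hence

$$\mathbb E\|g(x_{i+1})\|\le \frac{C}{Jq\Delta}+C\Delta\le C\Delta.\qquad □$$

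We now turn to the main theorems.

**Theorem 3.1.** Let (B1)–(B3) hold. Then Algorithm 3.1 satisfies

$$\lim_{i\to\infty}\|g(x_i)\|=0\quad\text{almost surely}.$$

For $0<\varepsilon<\varepsilon_0$, let $\iota$ be the first index with $\varepsilon_\iota\le\varepsilon$. Then $x_\iota$ is always computed in at most $C\varepsilon^{-r}$ evaluations, and $\mathbb E\|g(x_\iota)\|\le C\varepsilon$.

*Proof.* Let $e_i$ be the error $e$ of the sweep in Step 2 of iteration $i$. Given the preceding history, $\mathbb Ee_i^2\le C\Delta_i^2$. If that step succeeds, then $\|g(x_{i+1})\|\le\eta_i+e_i$. Together with (8) and Lemma 3.1, this yields

$$\mathbb E\big(\|g(x_{i+1})\|/\varepsilon_{i+1}\big)\le C .$$

By the inequalities of Markov and Chebyshev and the Borel–Cantelli lemma, almost surely

$$\|g(x_i)\|\le i^2\varepsilon_i\quad\text{and}\quad e_i\le i^{2/3}\Delta_i\quad\text{for all large } i. \tag{11}$$

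Since $\varepsilon_i\le2^{-i}$, the gradients tend to zero.

Step 2 takes at most $C\varepsilon_i^{-7/(3+6\alpha)}\le C\varepsilon_i^{-r}$ evaluations. Step 3 takes at most

$$4q^2J\le4q\Delta^{-2}+4q^2\le C\varepsilon_i^{-r}.$$

We have $\varepsilon_i>\varepsilon$ for $i<\iota$, so by (8) the total is at most $C\varepsilon^{-r}$.

Finally, let $A_i$ be the event that iteration $i$ enters Step 3. Distinguishing the step that produces $x_\iota$, we obtain

$$\|g(x_\iota)\|\le\varepsilon+\sum_i\mathbf 1\{\Delta_i\le\varepsilon\}\,e_i+\sum_i\mathbf 1\{\varepsilon<\varepsilon_i\le2\varepsilon\}\,\mathbf 1_{A_i}\|g(x_{i+1})\| .$$

The indicators are known before the corresponding sweeps are made. By (8), the first sum has expectation at most $C\,\mathbb E\sum_i\mathbf 1\{\Delta_i\le\varepsilon\}\Delta_i\le C\varepsilon$. At most one index satisfies $\varepsilon<\varepsilon_i\le2\varepsilon$, so Lemma 3.1 bounds the expectation of the second sum by $C\varepsilon$. □

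**Theorem 3.2.** Let (B1)–(B3) hold. Almost every run of Algorithm 3.1 has the following property. Suppose that $\{x_i\}$ has an accumulation point $x^*$ such that, for some $c>0$ and all $x$ near $x^*$,

$$0\le F(x)-F(x^*)\le c\|g(x)\|^2. \tag{12}$$

Then Step 3 is used only finitely often, and for all large $i$

$$\varepsilon_{i+1}=(i+1)\varepsilon_i^{7/6},\qquad \|g(x_i)\|\le2\varepsilon_i,\qquad \|x_i-x^*\|\le C\varepsilon_i^{7/9}.$$

In particular, $x_i\to x^*$ with R-order at least $7/6$. The total number of evaluations used to compute $x_i$ is $O\big((i/\varepsilon_i)^{2/(1+2\alpha)}\big)$, where $i=O(\log\log(1/\varepsilon_i))$. The last two implied constants may depend on the run.

*Proof.* Fix a run satisfying (11), and let (12) hold in the ball of radius $2\varrho$ about $x^*$. Suppose that $i$ is large and $\|x_i-x^*\|\le\varrho$.

The sweep in Step 2 has $\Delta_i^{2/3}\le k\Delta_i\le2\Delta_i^{2/3}$, so it stays in this ball. By (9), (11) and (12),

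$$\|\hat g\|\le c\,i^4\varepsilon_i^2\Delta_i^{-2/3}+i^{2/3}\Delta_i+C\Delta_i=\big(c\,i^4\varepsilon_i^{1/18}+i^{2/3}+C\big)\Delta_i .$$

Since $\varepsilon_i\le2^{-i}$, for large $i$ the right-hand side is at most $(i+1)\Delta_i$, and this number equals $\eta_i$. Thus Step 2 succeeds, with

$$\|x_{i+1}-x_i\|\le2\Delta_i^{2/3},\qquad \|g(x_{i+1})\|\le\eta_i+e_i\le2\varepsilon_{i+1}.$$

By (8), $\sum_{j\ge i}2\Delta_j^{2/3}\le C\Delta_i^{2/3}=C\varepsilon_i^{7/9}$. Choose a large $i_0$ for which both this bound and $\|x_{i_0}-x^*\|$ are at most $\varrho/2$. By induction, Step 2 succeeds for every $i\ge i_0$. The sequence converges, its limit must be $x^*$, and the stated estimates follow.

The recurrence for $\varepsilon_i$ gives $\log\varepsilon_{i+1}/\log\varepsilon_i\to7/6$. This proves the assertions about the R-order and the size of $i$. The costs $4q(\Delta_j)^2$ of the iterations $i_0\le j<i$ add up to $O(\Delta_{i-1}^{-2/(1+2\alpha)})$, and $\Delta_{i-1}=\varepsilon_i/i$. □

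The second order sufficient condition used in [8] implies (12), whatever the residual. Under (12), the whole optimization asymptotically costs no more than one integration (a) with gradient accuracy $\varepsilon_i$, up to a power of $\log\log(1/\varepsilon_i)$.

## 4. LOWER BOUNDS

In this section a *method* is any procedure that knows all data except $f_S$. It adaptively chooses points $(x,y,t)$, and at each of them it receives $f_S$ with all its derivatives. It then returns a parameter vector. Thus the bounds also apply to Newton-like methods and to any form of stepsize control.

Our construction combines several known ideas. The chain of variables and the bounded radial map are from [4], and gates isolating one link of the chain appear in [1]. Random signs on disjoint cells go back to Bakhvalov [2]. Hiding each link in $N$ components whose mean has size $N^{-1/2}$ is known for finite sums from the work of Peng et al., see [14, Section 5]. Here the length of the links must also be matched to the regularity in time.

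Fix smooth functions $\Psi$ and $\omega$. The function $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. The function $\omega$ has compact support in $(0,1)$ and integral one. For an integer $N\ge1$ and $0<\beta\le1$ put

$$\delta=N^{-\alpha},\qquad T=\lfloor1/(\beta\delta^2)\rfloor .$$

Let $v_j,b_{j,k}\in\mathbb R^m$, for $1\le j\le T$ and $1\le k\le N$, satisfy

$$\|v_j\|=1,\qquad \|b_{j,k}\|\le2,\qquad \frac1N\sum_kb_{j,k}=\beta v_j. \tag{13}$$

Write $x=\delta(\xi_1,\dots,\xi_T)$ with $\xi_j\in\mathbb R^m$, and define

$$\pi(\xi)=\frac{\xi}{\sqrt{1+\|\xi\|^2/4}},\qquad p_0=1,\qquad p_j=v_j^T\pi(\xi_j),$$

$$\Sigma_j=\sum_{i=j}^T\Psi(2p_i),\qquad \Gamma_j=\Psi(p_{j-1})\big(1-\Psi(\Sigma_j)\big),\qquad \zeta_j=\sum_{k=1}^N\omega(Nt-k+1)\,b_{j,k}^T\pi(\xi_j),$$

$$S_1=\sum_{j=1}^T\Psi(p_{j-1})(2+p_j),\qquad S_2=\sum_{j=1}^T\Gamma_j(\beta p_j-\zeta_j).$$

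We consider problem (1) with $n_S=1$ and

$$f_S=\lambda\delta^2(S_2-\beta S_1),\qquad f_I=2,\qquad W=0,\qquad W_1=1,\qquad z=0,\qquad \mu=\lambda\beta/8. \tag{14}$$

The $k$-th *cell* is the interval $[(k-1)/N,k/N)$, the last one being closed.

**Lemma 4.1.** There is an absolute constant $\lambda\in(0,1/4]$ such that the following statements hold.

(i) Problem (14) is infinitely differentiable and satisfies (B1)–(B3) with $K=2$. For $\alpha=1$, all second derivatives of $f_S$, including those in $t$, are bounded by an absolute constant.

(ii) If $p_T<1$, then $\|g(x)\|\ge\lambda\beta\delta/8$.

(iii) Suppose that $p_i<1/4$ for all $i\ge j$ and that $t$ lies in cell $k$. Near this point, $f_S$ is given by an expression involving only $b_{j,k}$ and the vectors $v_i,b_{i,k'}$ with $i<j$.

*Proof.* (i) We have $\|\pi\|<2$, and the first two derivatives of $\pi$ are bounded in operator norm independently of $m$. Therefore $0\le S_1\le4T$. As a function of $\xi$, the sum $S_1$ has gradient $O(\sqrt T)$, and its block tridiagonal Hessian has operator norm $O(1)$. Since $\beta\delta^2T\le1$, the function $\beta\delta^2S_1$ and its first two derivatives in $x$ are $O(1)$.

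If $\Gamma_j\ne0$, then $\Psi(2p_{j-1})=1$, so $\Gamma_i=0$ for all $i<j$. Thus at most one $\Gamma_j$ is nonzero at any point. Where $\Gamma_j\ne0$ we also have $\Sigma_j<1$. The inequality $\Psi'^2\le2\|\Psi''\|_\infty\Psi$, valid for nonnegative functions, then shows that $\Sigma_j$ has gradient $O(1)$. Its Hessian is block diagonal and $O(1)$.

Consequently, $S_2$ and its first two derivatives in $(\xi,Nt)$ are $O(1)$ wherever some $\Gamma_j$ is nonzero. By continuity this holds everywhere. So $\delta^2S_2$ and its first two derivatives in $x$ are $O(1)$. Between times $t$ and $t'$, this function and its gradient change by at most a constant multiple of

$$\delta\min(1,N|t-t'|)\le|t-t'|^\alpha .$$

For $\alpha=1$ we have $\delta N=1$, which bounds the remaining second derivatives. A small $\lambda$ gives (i).

(ii) By (13), $\int_0^1\zeta_j\,dt=\beta p_j$. Hence $y(x,1)=2-\lambda\beta\delta^2S_1\ge1$. Let $j\ge1$ be the first index with $p_j<1$. Then

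$$\frac{\partial S_1}{\partial p_j}=1+\Psi'(p_j)(2+p_{j+1})\ge1,$$

where the last term is absent if $j=T$.

Write $v=v_j$, $p=p_j$, $\pi=\pi(\xi_j)$ and $\kappa=(1-\|\pi\|^2/4)^{1/2}$. Then $\xi_j=\pi/\kappa$, and the Jacobian of $\pi$ is $\kappa(I-\pi\pi^T/4)$. The $j$-th block of $g(x)$ is therefore $\lambda\beta\delta w$, where

$$w=-A\kappa\Big(v-\frac p4\pi\Big)+\frac{\pi}{8\kappa},\qquad A=y(x,1)\frac{\partial S_1}{\partial p_j}\ge1 .$$

There are three cases.

- If $\|\pi\|^2\le2$, then $\kappa^2\ge1/2$ and $p^2\le2$. Hence $v^Tw\le-\sqrt2/4+\sqrt2/8<-1/8$.
- If $\|\pi\|^2>2$ and $p\le0$, then $\pi^Tw=-A\kappa^3p+\|\pi\|^2/(8\kappa)\ge\|\pi\|^2/8$.
- If $\|\pi\|^2>2$ and $0<p<1$, the component of $w$ orthogonal to $v$ is $(A\kappa p/4+1/(8\kappa))(\pi-pv)$, and $\|\pi-pv\|>1$.

In each case $\|w\|\ge1/8$.

(iii) Near the point, $\Psi(p_i)=\Psi(2p_i)=0$ for all $i\ge j$. The terms of $S_1$ and $S_2$ with index greater than $j$ vanish, and $\Gamma_j=\Psi(p_{j-1})$. The gates with smaller index involve only $p_0,\dots,p_{j-1}$. The two terms containing $p_j$ cancel in $S_2-\beta S_1$. Finally, near $t$ the function $\zeta_j$ involves only $b_{j,k}$. □

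**Theorem 4.1.** Let $K\ge2$ and $0\le\alpha\le1$. There is a constant $c>0$, depending only on $\alpha$, such that the following holds for all sufficiently small $\varepsilon$. In each statement the problem satisfies (B1)–(B3), has $n_S=1$ and $\mu>0$, and its dimension $n$ depends on the number of evaluations allowed.

(a) For every randomized method making at most $c\varepsilon^{-r}$ evaluations, there is a problem on which its output satisfies $\|g(x)\|>\varepsilon$ with probability at least $1/2$.

(b) Let $\alpha>0$. For every deterministic method making at most $c\varepsilon^{-2-1/\alpha}$ evaluations, there is a problem on which its output satisfies $\|g(x)\|>\varepsilon$. For $\alpha=0$ the same holds with any prescribed finite number of evaluations.

*Proof.* We regard the output as a final evaluation point, and add dummy evaluations before it if necessary.

(a) Let $N$ be a multiple of $256$, and take $m=N$ and $\beta=N^{-1/2}$. Choose independent uniform signs $\theta_{j,k}$. Let $b_{j,k}$ be $\theta_{j,k}$ times the $k$-th coordinate vector, and let $v_j=N^{-1/2}(\theta_{j,k})_k$. Then (13) holds.

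Fix the random numbers of the method. Divide its $NT/256$ points into $T$ consecutive phases of $N/256$ points each. Consider a simulated run in which each point of phase $j$ is answered by the expression from Lemma 4.1(iii). Such an answer is determined by the sign $\theta_{j,k}$ of the current cell and the signs of the blocks $i<j$. We disclose all these signs to the method.

When a point of phase $j$ is chosen, the undisclosed signs are still independent and uniform. In any block $i\ge j$, fewer than $N/256$ signs have been disclosed. By the Cauchy–Schwarz inequality and $\|\pi\|<2$, they contribute at most $1/8$ to $p_i$. By Hoeffding's inequality, the other signs contribute $1/8$ or more with conditional probability at most $e^{-N/512}$.

Since $T\le N^{5/2}$, with probability at least $1-N^6e^{-N/512}$ we have $p_i<1/4$ at every point of every phase $j$, for all $i\ge j$. On this event, Lemma 4.1(iii) and induction show that the true run coincides with the simulated one. The output then has $p_T<1/4$, so

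$$\|g(x)\|\ge\lambda N^{-\alpha-1/2}/8 .$$

Take the largest admissible $N$ for which the right-hand side exceeds $\varepsilon$. Then $N\asymp\varepsilon^{-2/(1+2\alpha)}$ and $NT\asymp N^{3/2+2\alpha}\asymp\varepsilon^{-r}$. For small $\varepsilon$ the probability above is at least $1/2$. Averaging over the random numbers of the method gives one choice of signs with the required property.

(b) Let $N$ be even, and take $\beta=1$ and $m=NT$. Use $T$ phases of $N/2$ points each. In phase $j$, answer by the expression from Lemma 4.1(iii) with $b_{j,k}=0$.

At the end of phase $j$, choose a unit vector $v_j$ orthogonal to the vectors $\pi(\xi_j)$ of all points used so far. This is possible because there are fewer than $m$ of them. Choose $N/2$ cells not visited in phase $j$. Put $b_{j,k}=2v_j$ on these cells and $b_{j,k}=0$ on the others.

Then (13) holds, and $p_i=0$ for $i\ge j$ at each point of phase $j$. All answers are therefore correct for the resulting problem, and the output satisfies $\|g(x)\|\ge\lambda N^{-\alpha}/8$.

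For $\alpha>0$, take the largest even $N$ for which this bound exceeds $\varepsilon$. Then $NT\asymp N^{1+2\alpha}\asymp\varepsilon^{-2-1/\alpha}$. For $\alpha=0$, the bound equals $\lambda/8$ for every $N$. □

## 5. PRACTICAL CONSIDERATIONS

Table 1 compares Algorithm 3.1 with two simpler strategies. Each of them makes $\lceil\varepsilon^{-2}\rceil$ trust region steps of radius $\varepsilon$ and integrates anew at every step.

The first uses Euler's method, that is, (4) with $\tau_j=t_j$, and $N=\lceil\varepsilon^{-1/\alpha}\rceil$. Its defect is $O(N^{-\alpha})$, so by (10) the iterate with the smallest $\|\tilde g\|$ has gradient $O(\varepsilon)$. The second uses (4) with $N=q(\varepsilon)^2$. By Lemma 2.1 and (10), a uniformly chosen iterate has expected gradient norm $O(\varepsilon)$.

**Table 1.** Exponents of $1/\varepsilon$ in the number of evaluations.

| Strategy | Exponent | $\alpha=0$ | $\alpha=1$ |
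|---|---|---|---|
| Euler integration at each step | $2+1/\alpha$ | no bound | $3$ |
| Randomized integration at each step | $2+2/(1+2\alpha)$ | $4$ | $8/3$ |
| Algorithm 3.1 | $2+1/(1+2\alpha)$ | $3$ | $7/3$ |

By Theorem 4.1, the first row is optimal among deterministic methods and the last row is optimal among all methods.

The corrections (5) in one sweep share a mesh, so they can be accumulated in a single step function. The storage is $O(q^2)$ values of $Z$. The arithmetic consists of a bounded number of operations on such values per evaluation, together with one trust region subproblem per step.

Assumptions (B1)–(B3) are global, whereas [8] works on a compact set $X$ containing all parameter vectors used. Suppose that the bounds hold on a neighbourhood of $X$ and of a compact set containing the corresponding trajectories. Multiplying $f_I$ and $f_S$ by cut-off functions then gives (B1)–(B3) without changing $F$ on $X$. The conclusions apply to the original problem for iterates that lie in $X$. We do not prove that the iterates remain there.

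Algorithm 3.1 differs from the method of [8] in that it is randomized and uses prescribed radii in place of a ratio test. Its local convergence is R-superlinear in the outer iterations, and we do not claim Q-superlinear convergence. The lower bounds leave room for faster methods in a fixed small dimension, or when higher derivatives are uniformly bounded. Our results concern worst-case cost, and no numerical experiments have been made.
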